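# Privacy, Accuracy, and Consistency Without the Fourier Basis: A Short Proof for Contingency Table Release

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A statistical agency that publishes marginals of a contingency table wants them to be private, close to the truth, and the exact marginals of some data set. Barak, Chaudhuri, Dwork, Kale, McSherry, and Talwar proved that the three goals can be met together, with error independent of the number of records. Their proof passes through the Fourier domain. For the more obvious method, which perturbs the published counts themselves, they obtained a bound that is in general weaker.

We show that the obvious method yields their theorem in full, with the same constants and in time polynomial in the size of the table. Privacy, accuracy, and consistency need only Laplace noise, a union bound, and the triangle inequality. The running time needs one further fact, a bound on the rank of the marginal operator, which is proved by multiplying out a product.

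**Categories and Subject Descriptors:** G.3 [Probability and Statistics]

**General Terms:** Algorithms, Theory

**Keywords:** Differential privacy, marginals, synthetic data

## 1. INTRODUCTION

Independent noise makes a collection of counts private [6], but the noisy counts may be negative, fractional, and at odds with one another. Barak et al. [1] showed how to repair all three defects, and so gave one of the first constructions of differentially private synthetic data. This paper gives a shorter and more elementary proof of their main theorem.

### 1.1 Contingency Table Release

Suppose each record has $k$ binary attributes. The *contingency table* lists how many records there are of each of the $2^k$ types. The *marginal* on a set $\alpha$ of attributes is the smaller table obtained by ignoring all other attributes. A curator is given a family $A$ of such sets and must publish their marginals. The error is measured in terms of the *downward closure* $B$ of $A$, which consists of all subsets of members of $A$.

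### 1.2 A Formal Statement of Our Contribution

We take the three requirements in turn, together with the earlier work on each.

#### 1.2.1 Privacy

Call two data sets *neighbors* if one arises from the other by adding, deleting, or changing one record.

**DEFINITION 1** ([6]). *A randomized algorithm $\mathcal K$ is $\epsilon$-differentially private if $\Pr[\mathcal K(D)\in S]\le e^\epsilon\Pr[\mathcal K(D')\in S]$ for all neighbors $D,D'$ and all events $S$.*

Anything computed from a private output alone is equally private, because an event about the result is also an event about that output.

#### 1.2.2 Accuracy

Write $C^\alpha x$ for the marginal of the table $x$ on $\alpha$. Our target is the following.

**THEOREM 1** (Barak et al. [1, Theorems 6 and 7]). *There is an $\epsilon$-differentially private algorithm that, given the table $x$ of a data set, outputs a non-negative integral table $w'$ with the following property. For every $\delta\in(0,1]$, with probability at least $1-\delta$, all $\alpha\in A$ satisfy*

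$$\|C^\alpha x-C^\alpha w'\|_1\;\le\;2^{|\alpha|}\,8|B|\log(|B|/\delta)/\epsilon+|B|. \tag{1}$$

Their algorithm takes time polynomial in $2^k$. Theorem 5 below keeps this guarantee and replaces the first $|B|$ in (1) by $|A|$, which is never larger.

Cormode, Procopiuc, Srivastava, and Yaroslavtsev [3] later improved the accuracy of the Fourier method through a tighter analysis and non-uniform noise. Their argument builds on the Fourier lemmas of [1], whereas our aim is to do without those lemmas.

#### 1.2.3 Consistency

The released marginals agree with one another because they all come from $w'$. The closest precedent for our way of finding $w'$ is Section 4.2 of [1], which perturbs the marginals directly and fits a table by linear programming. We take those two steps from there, along with the observation that fitting at most doubles the error.

The bound proved there [1, Theorem 8] does not imply (1). It charges one unit of rounding error for every published cell, so for the family of all marginals its additive term is $3^k$, against $2^k$ in (1). Our contribution is to show that this loss comes from the analysis: the right quantity to count is the number of *linearly independent* cells.

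Fitting by linear programming is also used for general queries by Dwork, Naor, Reingold, Rothblum, and Vadhan [7] and by Boedihardjo, Strohmer, and Vershynin [2]. The latter obtain integrality by sampling records, which introduces an error in the counts that grows with the size of the data set.

### 1.3 Key Steps in Our Solution

**Perturb What Is Published.** We add noise to the requested cells and take a nearest table. The true table is one of the candidates, so the nearest one is accurate. If the candidates are the non-negative integral tables, this already proves Theorem 1 as stated.

**Round by Rank.** For efficiency we allow fractional candidates. The requested cells span a space of dimension at most $|B|$, so a fractional table can be replaced by one with the same marginals and at most $|B|$ non-zero entries. Only those entries need rounding.

**What Is No Longer Needed.** The proof in [1] introduces an orthonormal basis, determines which basis vectors each marginal annihilates, computes the sensitivity in the new coordinates, and carries the error back to the old ones. All four steps disappear, and the short proof of Theorem 2 takes their place. We quote one outside result, and only for the running time: a feasible, bounded linear program with rational data has an optimal solution that can be found in time polynomial in its bit length [8].

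## 2. NOTATION AND PRELIMINARIES

A *table* is a real vector indexed by $\gamma\in\{0,1\}^k$. The table $x$ of a data set is non-negative and integral, and the tables of neighbors satisfy $\|x-x'\|_1\le2$. We fix $\epsilon>0$ and a non-empty family $A$ of subsets of $\{1,\dots,k\}$, with downward closure $B$. Logarithms are natural.

A variable $z$ with distribution $\mathrm{Lap}(\sigma)$ has density proportional to $e^{-|z|/\sigma}$, so $\Pr[|z|>t]=e^{-t/\sigma}$ for $t\ge0$.

### 2.1 The Marginal Operator

The marginal on $\alpha$ has one cell for each $\eta\in\{0,1\}^\alpha$, namely

$$(C^\alpha x)_\eta=\sum_{\gamma:\ \gamma|_\alpha=\eta}x_\gamma .$$

Let $M$ be the matrix obtained by stacking the $C^\alpha$ for $\alpha\in A$. Each column of $C^\alpha$ contains a single one and is otherwise zero. Hence, for every table $v$,

$$\|C^\alpha v\|_1\le\|v\|_1\qquad\text{and}\qquad\|Mv\|_1\le|A|\,\|v\|_1. \tag{2}$$

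Since $|A|\le|B|$ and $2^{|\alpha|}\le|B|$ for each $\alpha\in A$, the matrix $M$ has at most $|B|^2$ rows.

### 2.2 The Rank

Statisticians know the next bound as the parameter count of a hierarchical log-linear model; see, for example, [5, 10].

**THEOREM 2.** *The rank of $M$ is at most $|B|$.*

PROOF. As a function of the column index $\gamma$, the row for cell $\eta$ of marginal $\alpha$ is

$$\prod_{i\in\alpha:\ \eta_i=1}\gamma_i\ \prod_{i\in\alpha:\ \eta_i=0}(1-\gamma_i). \tag{3}$$

Multiplying out gives a linear combination of the $|B|$ monomials $\prod_{i\in\beta}\gamma_i$ with $\beta\in B$. □

## 3. ALGORITHMS AND THEOREMS

We first show that a nearest table is private and accurate, and then that a fractional table can be rounded cheaply.

### 3.1 Consistency

Let $y=Mx+z$, where the coordinates of $z$ are independent $\mathrm{Lap}(\sigma)$ variables and $\sigma=2|A|/\epsilon$. Let $W$ be either the set of non-negative tables or the set of non-negative integral tables. Choose $w\in W$ to minimize $\|Mw-y\|_\infty$, breaking ties by a fixed rule that sees only $y$.

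The minimum exists in both cases. In the first it is the value of a feasible, bounded linear program. In the second, $Mw$ ranges over a set of integer vectors, only finitely many of which lie within any given distance of $y$.

**THEOREM 3.** *Releasing $y$, and hence $w$, is $\epsilon$-differentially private. For every $\delta\in(0,1]$, with probability at least $1-\delta$, all $\alpha\in A$ satisfy*

$$\|C^\alpha x-C^\alpha w\|_1\le2^{|\alpha|}\,8|A|\log(|B|/\delta)/\epsilon .$$

PROOF. The density of $y$ is $\exp(-\|y-Mx\|_1/\sigma)$ times a constant independent of $x$. By (2), passing to a neighbor changes the exponent by at most $2|A|/\sigma=\epsilon$. Integrating over any event gives privacy.

Put $t=2\sigma\log(|B|/\delta)$. A union bound over the rows of $M$ gives $\Pr[\|z\|_\infty>t]\le|B|^2e^{-t/\sigma}=\delta^2\le\delta$. Outside this event, since $x\in W$,

$$\|Mx-Mw\|_\infty\le\|Mx-y\|_\infty+\|Mw-y\|_\infty\le2\|Mx-y\|_\infty\le2t. \tag{4}$$

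Now $2t=8|A|\log(|B|/\delta)/\epsilon$, and the marginal on $\alpha$ has $2^{|\alpha|}$ cells. □

**Remark:** With the integral choice of $W$, the proof of Theorem 1 is now complete. It has used neither Theorem 2 nor the additive term $|B|$. The rest of this section supplies the running time.

### 3.2 Non-Negative Integrality

To avoid integer programming, we take the fractional choice of $W$ and round. The idea of rounding a sparse table is from [1]. We reach a sparse table by the usual argument for Carathéodory's theorem.

**THEOREM 4.** *From any non-negative table $w$ one can compute a non-negative integral table $w'$ such that $\|C^\alpha w-C^\alpha w'\|_1\le|B|/2$ for all $\alpha\in A$. For rational $w$, the time is polynomial in $2^k$ and the bit length of $w$.*

PROOF. Suppose $w$ has more than $|B|$ positive entries. By Theorem 2, some $u\ne0$ supported on those entries has $Mu=0$. Changing its sign if necessary, we may assume $u$ has a negative entry. Replace $w$ by $w+su$, with $s$ as large as non-negativity allows. This shrinks the support and preserves $Mw$.

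After at most $2^k$ such moves, at most $|B|$ entries are non-zero. Rounding each to a nearest integer moves the table by at most $|B|/2$ in $L_1$, and (2) gives the bound.

For the running time, Gaussian elimination on columns of $M$ finds an integral $u$ with $\mathrm{poly}(2^k)$ bits. Each move preserves the sum of the entries of $w$ and multiplies their common denominator by some $|u_\gamma|$, so all bit lengths stay polynomial. □

### 3.3 Algorithmic Recap

The complete procedure is as follows.

**DirectMarginals**$(A,x)$:

1. Add independent $\mathrm{Lap}(2|A|/\epsilon)$ noise to each coordinate of $Mx$, obtaining $y$.
2. Minimize $b$ subject to $w\ge0$ and $-b\le(Mw-y)_r\le b$ for every row $r$.
3. Convert $w$ to $w'$ by Theorem 4, and release $w'$ with its marginals.

**THEOREM 5.** *DirectMarginals is $\epsilon$-differentially private and outputs a non-negative integral table $w'$. For every $\delta\in(0,1]$, with probability at least $1-\delta$, all $\alpha\in A$ satisfy*

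$$\|C^\alpha x-C^\alpha w'\|_1\le2^{|\alpha|}\,8|A|\log(|B|/\delta)/\epsilon+|B|. \tag{5}$$

*The running time is polynomial in $2^k$ and the bit length of the noisy counts.*

PROOF. Steps 2 and 3 see only $y$, which is private by Theorem 3. Adding the errors in Theorems 3 and 4 gives (5), with $|B|/2$ to spare. The linear program has $2^k+1$ variables and $O(4^k)$ constraints, so it is solved in polynomial time [8]. □

**Remark:** As in [1], we assume that Laplace variables can be drawn. To hand the solver rational data, round each coordinate of $y$ to a nearest multiple of $1/2$. This preserves privacy and adds at most $1/4$ to $\|Mx-y\|_\infty$. By (4), it adds at most $2^{|\alpha|}/2\le|B|/2$ to the error bound, which is the amount we had to spare.

**Remark:** Barak et al. note that (1) also holds for every sub-marginal $\alpha\in B$. To obtain this, run DirectMarginals$(B,x)$. Since $B$ is its own downward closure, (5) becomes (1) for all $\alpha\in B$ at once.

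## 4. ALTERNATE APPROACHES

Neither of the following variants is needed for the proof above. The first gives up the running time in exchange for a better bound. The second treats the particular algorithm of [1].

### 4.1 Noise Within the Span

The rank can control the noise as well as the rounding. Let $V$ be the column space of $M$, with the norm $\|Mv\|=\max_{\alpha\in A}\|C^\alpha v\|_1$. Draw $z\in V$ with density proportional to $\exp(-\epsilon\|z\|/2)$ and set $y=Mx+z$. Release a non-negative integral table $w$ minimizing $\|Mw-y\|$, with ties broken as before.

This is the $K$-norm noise of Hardt and Talwar [9], for a norm suited to marginals. Steinke and Ullman [11] used noise of this kind to save a logarithmic factor for one-way marginals.

**THEOREM 6.** *This mechanism is $\epsilon$-differentially private. For every $\delta\in(0,1]$, with probability at least $1-\delta$, all $\alpha\in A$ satisfy*

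$$\|C^\alpha x-C^\alpha w\|_1\le8\bigl(|B|\log2+\log(1/\delta)\bigr)/\epsilon .$$

PROOF. For neighbors, $Mx$ and $Mx'$ lie in $V$ at distance at most $2$, by (2). The two densities of $y$ on $V$ therefore differ by a factor of at most $e^\epsilon$.

Rescaling the variable of integration by $2$ and applying Theorem 2 gives

$$\mathbb E\,e^{\epsilon\|z\|/4}=\frac{\int_Ve^{-\epsilon\|z\|/4}\,dz}{\int_Ve^{-\epsilon\|z\|/2}\,dz}=2^{\dim V}\le2^{|B|}.$$

By Markov's inequality, $\|z\|\le4\log(2^{|B|}/\delta)/\epsilon$ with probability at least $1-\delta$. As in (4), $\|Mx-Mw\|\le2\|z\|$. □

Compared with (1), this bound sheds the factor $2^{|\alpha|}$, the factor $\log|B|$, and the additive term. We make no claim about the running time of this mechanism.

### 4.2 The Original Algorithm

Theorem 7 of [1] is phrased for one specific algorithm. For completeness we check it for that algorithm too, by what amounts to a condensed form of the original argument.

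Let $F$ be the matrix with entries $F_{\beta\gamma}=\prod_{i\in\beta}(-1)^{\gamma_i}$ for $\beta\in B$. After rescaling by $2^{k/2}$, the algorithm performs our Steps 1 and 2 with $F$ in place of $M$ and with $\sigma=2|B|/\epsilon$. It takes an optimal vertex $(w,b)$ and rounds each entry of $w$ to a nearest integer.

The matrix $F$ has $|B|$ rows, and its columns have $L_1$ norm $|B|$. The proof of Theorem 3 therefore gives privacy and, with probability at least $1-\delta$,

$$\|F(x-w)\|_\infty\le8|B|\log(|B|/\delta)/\epsilon .$$

Each factor of (3) equals $(1\pm(-1)^{\gamma_i})/2$, so each row of $M$ is an average of signed rows of $F$. Thus every cell of $M(x-w)$ obeys the same bound.

If $w$ had more than $|B|$ positive entries, some $u\ne0$ supported on them would have $Fu=0$. Both points $(w\pm su,b)$ would then be feasible for small $s>0$, which is impossible at a vertex. Rounding therefore moves $w$ by at most $|B|/2$ in $L_1$. Summing over the $2^{|\alpha|}$ cells and applying (2) gives (1).

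## 5. CONCLUSIONS

The theorem of Barak et al. needs no change of basis. The first term of its bound is the cost of perturbing the published cells. The second is the cost of efficient rounding, and it is governed by the rank of the marginal operator.

The running time cannot in general be made polynomial in $k$ and the number of records, even for two-way marginals, if one-way functions exist [12]. Efficient algorithms for that case relax the requirement of synthetic data [4]. We leave open whether the bound of Theorem 6 can be reached in time polynomial in $2^k$ by an argument as elementary as that of Section 3.
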